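# A Short Proof of the Qiu–Yandell Expansion for Local Least Squares Slopes

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Qiu and Yandell (1997) on the slopes of a locally fitted plane, both at a smooth point of a regression surface and at a nonsingular jump point. A quarter-turn of the window replaces the original case analysis, and the errors need only a finite variance. The printed statement needs two qualifications, both shown to be necessary: a Taylor remainder must be kept for wide windows where the jump is absent or zero, and the almost sure rate requires the errors to be indexed from the center of the window. The companion consistency theorem is false as printed. We prove a version of it for the flagged points, assuming sub-Gaussian errors, piecewise smooth curves without cusps, jumps bounded away from zero, and suitable windows and thresholds.

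**Key Words:** Edge detection; Iterated logarithm; Jump location curves; Least squares plane; Rotational symmetry.

## 1. INTRODUCTION

An edge in a noisy image can be modeled as a curve across which a regression surface jumps. A plane fitted to the data in a small window follows the surface where it is smooth, and tilts steeply when the window straddles an edge. Theorem 1 of Qiu and Yandell (1997), hereafter QY, makes this precise. Their jump detector rests on that theorem, and it is the result to which they devote a detailed proof. The aim of this article is to prove it more simply.

Korostelev and Tsybakov (1993) developed the minimax theory of edge estimation, and Müller and Song (1994) estimated boundaries from differences of kernel smoothers. Later detectors include those of Qiu (2002), Garlipp and Müller (2007), and Kang and Qiu (2014). Qiu (1998) used detected points to fit the surface, and Qiu (2005) surveyed the subject. For Gaussian errors, Henneuse (2024) obtained nearly minimax Hausdorff rates with a histogram method that allows corners and crossings.

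The closest earlier work is the appendix of QY, and we know of no other proof of their theorem. It expands the slopes separately at smooth points and jump points, and bounds the noise by a theorem of Lai, Robbins, and Wei (1979). To show that the jump term is large, it replaces the curve by two tangent half-lines and examines their possible positions.

We keep QY's decomposition into trend, jump, and noise, written as one vector identity. The main simplification is geometric. Grouping the window into orbits of a quarter-turn reduces the size of the jump term to the formula $a_1+a_2-|a_1-a_2|=2\min(a_1,a_2)$, with no tangents and no cases. We also bound the noise directly. That step uses a cruder form of a supermartingale of Bercu and Touati (2008, Lemma B.1), in a way familiar from self-normalized limit theory (de la Peña, Klass, and Lai 2004).

Section 2 states the theorem and treats the consistency of the detector. Section 3 shows why the printed statements need qualification, and Section 4 concludes. Appendix A proves Theorem 1.

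## 2. LEAST SQUARES SLOPES AND JUMP DETECTION

At the design points $p=(i/n,j/n)$, $1\le i,j\le n$, we observe $z(p)=f(p)+\epsilon(p)$. The errors are iid with mean 0 and variance $\sigma^2<\infty$. The surface $f$ is continuously differentiable off the jump location curves (JLCs).

Let $k=2\ell+1\ge3$ and $W=W_\ell=\{-\ell,\ldots,\ell\}^2$, with elements $u=(s,t)^T$. By symmetry,

$$\sum_{u\in W}u=0,\qquad \sum_{u\in W}uu^T=S\cdot\mathrm{Id},\qquad S=\frac{k^2(k^2-1)}{12}.\tag{2.1}$$

The least squares plane on the window $p+W/n$ therefore has slope vector

$$\vec v_p=(\hat\beta_1,\hat\beta_2)^T=\frac nS\sum_{u\in W}u\,z(p+u/n).\tag{2.2}$$

By the Cauchy–Schwarz inequality, the weights satisfy

$$\frac nS\sum_{u\in W}\|u\|\le nk\sqrt{2/S}\le\frac{6n}{k}.\tag{2.3}$$

If $p$ is a *nonsingular* point of a JLC in the sense of QY, then the curve divides a disk about $p$, of some radius $\rho$, into two sides $I_1$ and $I_2$. Moreover, some pair of perpendicular lines through $p$ bounds two opposite open quadrants that, within the disk, lie on different sides. Nothing else about the curve is used in Theorem 1. Each point of the curve is counted with one of the sides, and we take $p\in I_1$.

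As in QY, $f$ has first derivatives from each side. That is,

$$f(q)=c_\nu+g_\nu^T(q-p)+R(q)\quad(q\in I_\nu,\ \nu=1,2),\qquad R(q)=o(\|q-p\|).\tag{2.4}$$

The jumps of $f$ and of its gradient are $C=c_2-c_1$ and $(C_x,C_y)^T=g_2-g_1$. At a point off the JLCs, (2.4) holds with $I_2$ empty and $g_1=\nabla f(p)$.

An almost sure limit involves the joint law of the samples for different $n$, which the model leaves open. QY apply a limit theorem for the growing sums of one sequence of errors. We make the underlying convention explicit.

**(E)** *There is a single iid array $\{\epsilon_u:u\in\mathbb Z^2\}$ such that $\epsilon(p+u/n)=\epsilon_u$ for every $n$.*

This does not restrict the law of any one sample. Below, $p$ is an interior point and $n$ runs through the values for which it is a design point. We write $a_n\asymp b_n$ when $a_n/b_n$ eventually lies between two positive constants.

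**Theorem 1.** *Assume the model above and (E). Let $k\to\infty$ and $k/n\to0$, and put $r_n=n\sqrt{\log\log k}/k^2$.*

*(a) If $p$ is off the JLCs, then*

$$\vec v_p=\nabla f(p)+\eta_n+O(r_n)\quad a.s.,\tag{2.5}$$

*where $\eta_n\to0$ is nonrandom. If $k=O(\sqrt n)$, then $\eta_n$ may be omitted.*

*(b) If $p$ is a nonsingular point of a JLC, with jump $C\neq0$, then*

$$\vec v_p=\nabla f(\tilde p)+Ch+(\gamma_1C_x,\gamma_2C_y)^T+O(r_n)\quad a.s.\tag{2.6}$$

*Here $\tilde p$, $h$, $\gamma_1$, and $\gamma_2$ are nonrandom and depend on $n$. The point $\tilde p$ is on the same side as $p$ and tends to $p$, the numbers $\gamma_1,\gamma_2$ lie in $[0,1]$, and*

$$\|h\|\asymp n/k.$$

See Appendix A for the proof.

**Remark 1.** Part (b) is QY's conclusion, for all the window widths they allow. They write $\|h\|=O(n/k)$, but argue for and use the exact order. If jump magnitudes are taken as absolute values, their signs pass to $h$, $\gamma_1$, and $\gamma_2$, which gives QY's range $[-1,1]$. The term $\eta_n$ in (a) appears in their equation (A.3) but is missing from their statement.

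**Remark 2.** The same proof allows $p$ to move with $n$, provided that (2.4) holds uniformly on the windows, the gradients are bounded, and, in (b), $\rho$ and $|C|$ are bounded away from zero. Without (E), the theorem holds with $O_P(n/k^2)$ in place of the almost sure term, because each slope has variance $\sigma^2n^2/S$.

### 2.1 THE DETECTOR

Let $p^\pm$ be the design points nearest to $p\pm(k/n)\vec v_p/\|\vec v_p\|_\infty$, using the horizontal direction if $\vec v_p=0$. The criterion and threshold of QY are

$$\delta_p=\min_\pm\|\vec v_p-\vec v_{p^\pm}\|,\qquad b_n=\hat\sigma n\sqrt{2L_n/S},\qquad L_n=\log(1/\alpha_n).$$

Here $\alpha_n$ is a significance level. The flagged set $D_n$ consists of the design points with $\delta_p>b_n$ and $(3k+1)/2\le i,j\le n-(3k-1)/2$. Let $J$ be the union of the JLCs.

Theorem 2 of QY asserts, with an outline of proof, that the detected points converge to $J$ in Hausdorff distance. Section 3.2 shows that its hypotheses do not suffice. The following version has stronger hypotheses, and its proof completes their outline. It does not need (E).

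**Theorem 2.** *Suppose that:*

1. *$J$ is a nonempty finite union of compact, simple, regular $C^1$ arcs, which meet one another and the border of the square only at endpoints and at nonzero angles;*
2. *$f$ is bounded, $\nabla f$ is bounded off $J$, and $|C|\ge C_0>0$ in the interior of each arc;*
3. *$Ee^{\lambda\epsilon}\le e^{\kappa\lambda^2}$ for some $\kappa$ and all real $\lambda$, and $\hat\sigma\to\sigma>0$ a.s.;*
4. *$k=O(\sqrt n)$, $\log n=o(L_n)$, and $L_n=o(k^2)$.*

*Then the Hausdorff distance between $D_n$ and $J$ is $O(k/n)$ a.s. In particular, $k\asymp\log n$ and $L_n=(\log n)^{3/2}$ give the rate $O(n^{-1}\log n)$.*

*Proof.* Almost surely, $b_n\to\infty$ and $b_n=o(n/k)$. By Chernoff's bound, a coordinate of $\sum_Wu\,\epsilon(p+u/n)$ exceeds $4\sqrt{\kappa S\log n}$ in absolute value with probability at most $2n^{-4}$. There are at most $n^2$ windows. By the Borel–Cantelli lemma, the noise in $\vec v_p$ is therefore a.s. $o(b_n)$, uniformly in $p$.

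If the solid square spanned by the window at $p$ misses $J$, then $f-f(p)=O(k/n)$ on it. Hence (2.1)–(2.3) give $\vec v_p=o(b_n)$, uniformly in such $p$. So, for large $n$, no point farther than $3k/n$ from $J$ is flagged.

For the other direction, condition 1 implies that the distance from a point of an arc to the other arcs and the border is at least a constant times its distance to the endpoints of its own arc. Thus every point of $J$ is within $O(k/n)$ of some $q\in J$ whose disk of radius $3k/n$ lies in the square, meets only one arc, and contains no endpoint. It suffices to show that the design point $p$ nearest to such a $q$ is flagged. The estimates below are uniform in $q$.

Magnify the disk about $q$ by the factor $2n/k$. After permuting and reflecting the coordinates, the tangent at $q$ is $X+\mu Y=0$ with $0\le\mu\le1$. In the disk, the arc lies in a strip of width $o(1)$ about this line. On either side of the strip, $f$ is within $o(1)$ of its one-sided limit at $q$. So (2.2) is, apart from the noise, a Riemann sum:

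$$\frac kn\vec v_p=\frac{3C}{2}\int_{-1}^1\int_{-\mu Y}^1\binom XY\,dX\,dY+o(1)=\frac C2\binom{3-\mu^2}{2\mu}+o(1).$$

Put $\tau=2\mu/(3-\mu^2)\in[2\mu/3,1]$. The squares about $p^+$ and $p^-$ are within $o(1)$ of the two squares $\pm(2,2\tau)+[-1,1]^2$. These lie inside the magnified disk, and on them

$$|X+\mu Y|\ge1+\mu(2\tau-1)\ge1-\mu+\tfrac43\mu^2\ge\tfrac{13}{16}.$$

Both squares therefore miss $J$, and $\vec v_{p^\pm}=o(b_n)$. It follows that $\delta_p\ge(C_0-o(1))n/k>b_n$ for large $n$. ∎

## 3. SOME EXAMPLES

### 3.1 The Qualifications in Theorem 1

*The remainder cannot always be omitted.* Take $f=(x-\frac12)^3\,1\{y>\frac12\}$ and $k\sim n^{4/5}$. At $p=(\frac12,\frac34)$ the gradient vanishes, while

$$E\hat\beta_1=\frac1{n^2S}\sum_{u\in W}s^4\asymp n^{-2/5}.$$

This is not $O(r_n)$, because $r_n\asymp n^{-3/5}\sqrt{\log\log n}$. At $p=(\frac12,\frac12)$ the mean slope has the same order, although $C=C_x=C_y=0$ and $f$ vanishes on the side of $p$. So $C\ne0$ cannot be dropped from (b) for wide windows.

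*The convention (E) cannot be omitted.* Take $f=0$, $p=(\frac12,\frac12)$, $k\sim\log n$, and standard normal errors. Either attach the errors to the absolute indices $(i,j)$, or draw them afresh for each $n$. Along $n=2m^2$, the windows eventually use disjoint sets of errors. The variables $\sqrt S\hat\beta_1/n$ are then independent standard normals. By the second Borel–Cantelli lemma they exceed $\sqrt{\log m}$ infinitely often, so $\hat\beta_1/r_n$ is a.s. unbounded. This is the known single-logarithm behavior of moving sums (Lai 1974; Gut and Stadtmüller 2008).

### 3.2 The Printed Consistency Theorem

QY assume the hypotheses of their Theorem 1, finitely many singular points, $\alpha_n\to0$, $\log\log k=o(L_n)$, and $L_n=o(k^2)$. Take $f=1\{x>\frac12\}$, errors $\pm1$ with equal probabilities, and $\hat\sigma=1$. Let $k\to\infty$ with $k^2=o(\log n)$, and let $L_n=k$. All their conditions hold.

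The region $x\le\frac14$ contains $n^{2-o(1)}$ disjoint blocks of $9k\times9k$ design points. With probability $2^{-81k^2}=n^{-o(1)}$, a given block has errors $-1$ to the left of its middle column and $+1$ elsewhere. The probability that no block has this pattern is at most $\exp(-n^{2-o(1)})$. So a.s. some block has it for every large $n$.

At the center $p$ of such a block, $\vec v_p$ is horizontal and of order $n/k$, while $\vec v_{p^\pm}=0$. Thus $p$ is flagged, although it is at distance at least $\frac14$ from $J$. QY's two modification procedures do not help. Near $p$, the first thins the flagged band to a column, and the second retains that column.

## 4. CONCLUDING REMARKS

The proof of Theorem 1 below consists of one identity, one inequality for sets of four points, and one supermartingale. Its geometric step also closes a gap. The original argument infers one-sided tangents from nonsingularity, but the curve $y=\frac12x\sin(\log|x|)$ is nonsingular at the origin and has no one-sided tangent there. The quarter-turn argument allows any behavior outside the two opposite quadrants.

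Theorem 2 concerns the flagged set only. We have not proved consistency after the modification procedures, or for curves with cusps.

## A. APPENDIX: PROOF OF THEOREM 1

### A.1 THE DECOMPOSITION

Let $A=\{u\in W:p+u/n\in I_2\}$, which is empty in case (a). For large $n$, substitute (2.4) in (2.2) and use (2.1). This gives

$$\vec v_p=g_1+Ch_0+\Gamma\,(C_x,C_y)^T+\eta_n+\xi_n,\tag{A.1}$$

where

$$h_0=\frac nS\sum_{u\in A}u,\qquad \Gamma=\frac1S\sum_{u\in A}uu^T,\qquad \eta_n=\frac nS\sum_{u\in W}u\,R(p+u/n),\qquad \xi_n=\frac nS\sum_{u\in W}u\,\epsilon_u.$$

Since $R=o(k/n)$ on the window, (2.3) gives $\eta_n\to0$. By (2.1), the diagonal entries $\gamma_1,\gamma_2$ of $\Gamma$ lie in $[0,1]$, and $|\Gamma_{12}|\le1$. We show in A.2 that $\|h_0\|\asymp n/k$ in case (b), and in A.3 that $\xi_n=O(r_n)$ a.s.

Part (a) follows, because there the terms in $h_0$ and $\Gamma$ vanish, and $r_n\to\infty$ when $k=O(\sqrt n)$.

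For (b), let $\tilde p\to p$ on the side $I_1$, off the curve, slowly enough that $\nabla f(\tilde p)=o(n/k)$. Any speed will do if the gradient is bounded. Put

$$h=h_0+C^{-1}\left\{g_1-\nabla f(\tilde p)+\Gamma_{12}(C_y,C_x)^T+\eta_n\right\}=h_0+o(n/k).$$

Then (A.1) becomes (2.6), and $\|h\|\asymp n/k$. (If $k=O(\sqrt n)$, a slow enough $\tilde p$ makes the expression in braces $O(r_n)$. Then (2.6) holds with $h=h_0$, even when $C=0$.)

### A.2 THE JUMP TERM

The upper bound $\|h_0\|\le6n/k$ follows from (2.3).

For the lower bound, write $u=a_1e_1+a_2e_2$, where $e_1,e_2$ are the unit vectors along the edges of the quadrant lying in $I_2$. For large $n$, a point of $W$ belongs to $A$ if $a_1,a_2>0$, and does not if $a_1,a_2<0$. Put $w=e_1+e_2$. We bound $\sum_{u\in A}w^Tu$ from below.

At most $2k$ points of $W$ have $a_1a_2=0$, and they contribute $O(k^2)$. Since $W$ is invariant under a quarter-turn, its other points fall into orbits

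$$(a_1,a_2),\quad(-a_2,a_1),\quad(-a_1,-a_2),\quad(a_2,-a_1),\qquad a_1,a_2>0.$$

The first point is in $A$ and the third is not. At the other two, $w^Tu$ takes the opposite values $\pm(a_1-a_2)$. Whichever of these two belong to $A$, the orbit contributes at least

$$a_1+a_2-|a_1-a_2|=2\min(a_1,a_2)>0.$$

The disk with center $\ell w/2$ and radius $\ell/4$ lies in $[-\ell,\ell]^2$, because $1/\sqrt2+1/4<1$. It contains $\pi\ell^2/16+O(\ell)$ lattice points. Each is the first point of an orbit with $\min(a_1,a_2)\ge\ell/4$. Therefore

$$\sqrt2\,\|h_0\|\ge w^Th_0\ge\frac nS\left(\frac{\pi\ell^3}{32}-O(\ell^2)\right)\asymp\frac nk,$$

with absolute constants.

### A.3 THE NOISE TERM

Put $T_\ell=\sum_{u\in W_\ell}s\epsilon_u$ and $V_\ell=\sum_{u\in W_\ell}s^2(\epsilon_u^2+\sigma^2)$. Since $s^2\le\ell^2$, the strong law of large numbers gives $V_\ell=O(\ell^4)$ a.s.

For all real $x$ we have $e^{x-x^2}\le1+x+x^2$. Indeed, $e^x\le1+x+x^2$ for $x\le1$, and $e^{x-x^2}<1$ for $x>1$. Hence

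$$E\exp(\lambda s\epsilon_u-\lambda^2s^2\epsilon_u^2)\le1+\lambda^2s^2\sigma^2\le e^{\lambda^2s^2\sigma^2}.$$

So $\exp(\lambda T_\ell-\lambda^2V_\ell)$, $\ell\ge0$, is a nonnegative supermartingale starting at 1. Such a process ever reaches the level $m^2$ with probability at most $m^{-2}$ (Ville 1939).

Apply this with $\lambda=\lambda_m=4^{-m}\sqrt{\log m}$ for $m\ge2$. By the Borel–Cantelli lemma, a.s. for all large $m$ and all $2^{m-1}<\ell\le2^m$,

$$T_\ell\le\frac{2\log m}{\lambda_m}+\lambda_mV_\ell=O\left(4^m\sqrt{\log m}\right)=O\left(\ell^2\sqrt{\log\log\ell}\right).$$

The same bound holds with $-s$ or $\pm t$ in place of $s$. Since $S\asymp k^4$, we obtain $\xi_n=O(r_n)$ a.s. ∎

## REFERENCES

Bercu, B., and Touati, A. (2008), "Exponential Inequalities for Self-Normalized Martingales With Applications," *The Annals of Applied Probability*, 18, 1848–1869.

de la Peña, V.H., Klass, M.J., and Lai, T.L. (2004), "Self-Normalized Processes: Exponential Inequalities, Moment Bounds and Iterated Logarithm Laws," *The Annals of Probability*, 32, 1902–1933.

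Garlipp, T., and Müller, C.H. (2007), "Robust Jump Detection in Regression Surface," *Sankhyā*, 69, 55–86.

Gut, A., and Stadtmüller, U. (2008), "Laws of the Single Logarithm for Delayed Sums of Random Fields," *Bernoulli*, 14, 249–276.

Henneuse, H. (2024), "A Geometric Approach for Multivariate Jumps Detection," arXiv:2410.03231.

Kang, Y., and Qiu, P. (2014), "Jump Detection in Blurred Regression Surfaces," *Technometrics*, 56, 539–550.

Korostelev, A.P., and Tsybakov, A.B. (1993), *Minimax Theory of Image Reconstruction*, New York: Springer-Verlag.

Lai, T.L. (1974), "Limit Theorems for Delayed Sums," *The Annals of Probability*, 2, 432–440.

Lai, T.L., Robbins, H., and Wei, C.Z. (1979), "Strong Consistency of Least Squares Estimates in Multiple Regression II," *Journal of Multivariate Analysis*, 9, 343–362.

Müller, H.G., and Song, K.S. (1994), "Maximin Estimation of Multidimensional Boundaries," *Journal of Multivariate Analysis*, 50, 265–281.

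Qiu, P. (1998), "Discontinuous Regression Surfaces Fitting," *The Annals of Statistics*, 26, 2218–2245.

——— (2002), "A Nonparametric Procedure to Detect Jumps in Regression Surfaces," *Journal of Computational and Graphical Statistics*, 11, 799–822.

——— (2005), *Image Processing and Jump Regression Analysis*, Hoboken, NJ: Wiley.

Qiu, P., and Yandell, B. (1997), "Jump Detection in Regression Surfaces," *Journal of Computational and Graphical Statistics*, 6, 332–354.

Ville, J. (1939), *Étude Critique de la Notion de Collectif*, Paris: Gauthier-Villars.
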